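\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\Opt}{Opt}
\def\W{\mathcal{W}}

\title{Nimbers with unknowns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\renewcommand\labelitemi{$\ast$}

\begin{abstract}
We study finite impartial games, in normal play, whose graph has been only partly developed. Lemoine and Viennot proved that a solution tree for a sum of two positions reveals the nimber of one of them. This fails as soon as the winner may copy moves between two occurrences of an undeveloped position. We determine what takes the place of the nimber in that case. A generalization of the Mex rule gives each position a vector over $\mathbb{F}_2$, its symbolic nimber, in time polynomial in the developed part of the graph. We prove that the second player can win a sum, whatever the undeveloped part is and without being the first to play in it, if and only if the symbolic nimbers of the components add up to zero. There is a similar criterion for the first player. When neither criterion holds, playing the winning side is PSPACE-hard, the undeveloped part being given by Geography positions. The theorem of Lemoine and Viennot is recovered when the components share no undeveloped position.
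\end{abstract}

\maketitle

\section{Introduction}

All games in this article are \emph{impartial} and \emph{short}: both players have the same moves, there are finitely many positions, and no position can be repeated. They are played under the \emph{normal} convention, so a player with no move has lost.

A program that solves such a game develops only a part of its graph. Lemoine and Viennot \cite{lv} showed that if this part contains a solution tree for a sum $P_1+P_2$, then it also determines the nimber of $P_1$ or of $P_2$. In this sense nimbers are inevitable. Yet a human player wins $P+P$ as second player without developing $P$ at all, by the mirror strategy. The same strategy can be used deep inside a solution, whenever both components lead to the same undeveloped position. Two different positions can thus be proved equivalent while nobody knows the nimber of either.

This raises the following question. \emph{Which sums can be won from a partly developed graph when copying is allowed, and can they still be recognized by computing one value for each component?}

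We show that they can. The value, which we call the \emph{symbolic nimber}, is a vector over $\mathbb{F}_2$. Values are added by exclusive or, as in Nim, and only the Mex rule has to change. The resulting criterion is exact: either it provides an explicit strategy whose only moves in the undeveloped part are copies, or the undeveloped part can be chosen so that the winner is forced to play there first.

Section 2 defines partly developed games and discusses earlier work, and section 3 constructs the symbolic nimbers. Section 4 proves the criterion (theorem \ref{main}) and deduces that in a solved sum, the symbolic nimber of every component but at most one is built only from the unknowns that it shares with the others (theorem \ref{inev}). Section 5 gives a polynomial algorithm (theorem \ref{time}) and proves that every sum which fails the criterion is PSPACE-hard to play when the undeveloped part consists of Geography positions (theorem \ref{dich}). Section 6 contains two applications.

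\section{Background}

\subsection{Nimbers}

A position is \emph{winning} if the player to move can force a win, and \emph{losing} otherwise. We write $\{P_1,\dots,P_k\}$ for the position whose options are $P_1,\dots,P_k$, and $*m$ for the Nim-heap of size $m$. The \emph{nimber} $g(P)$ is the Mex of the nimbers of the options of $P$, that is, the least non-negative integer not among them. In particular it is at most the number of options. By the Sprague--Grundy theory \cite{ww}, $P$ is losing exactly when $g(P)=0$, and $g(P+Q)=g(P)\oplus g(Q)$, where $\oplus$ is the bitwise exclusive or.

\subsection{Sketches}

The next definition describes what a program knows at a given moment. It allows for positions that split, and for positions of which only some options have been generated.

\begin{defi}
A \emph{sketch} is a finite ordered list of \emph{nodes}, each marked \emph{closed} or \emph{open}. A \emph{sum} is a finite multiset of nodes, written additively, and the empty sum is denoted $0$. Each node $p$ has a finite set $K(p)$ of \emph{known options}, which are sums of nodes earlier than $p$.
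\end{defi}

A \emph{known move} in a sum $S$ replaces one summand $p$ by an element of $K(p)$. We write $K(S)$ for the set of sums obtained in this way. The sequences of known moves from a given sum have bounded length.

A closed node has no options besides its known ones. The open nodes are the unknowns. A \emph{completion} of the sketch gives each open node a finite, possibly empty, list of \emph{extra options}, which are arbitrary games. All occurrences of a node receive the same list, and every sum then becomes an actual game. An \emph{extra move} is a move to an extra option, or any later move inside that option.

\subsection{Solving a sum from a sketch}

\begin{defi}
\label{solved}
A sum $S$ is \emph{solved as a loss} if, in every completion, the second player has a winning strategy from $S$ that plays no extra move before the opponent has played one. It is \emph{solved as a win} if the same holds for the first player.
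\end{defi}

This asks very little of the winner. The strategy may depend on the completion, and it is unrestricted once the opponent has played an extra move. Theorem \ref{main} will show that this freedom is never needed.

\begin{figure}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
node & kind & known options & symbolic nimber\\
\hline
$x$ & open & none & $x$\\
$s$ & closed & $0$ & $s$\\
$t$ & closed & $0,\ s$ & $t$\\
$a$ & closed & $x$ & $a$\\
$b$ & closed & $x+s,\ a$ & $a\oplus s$\\
$c$ & closed & $0,\ x+b$ & $s$\\
\hline
\end{tabular}
\caption{A sketch. The last column is explained in section 3.}
\label{example}
\end{figure}

In figure \ref{example}, the nimbers of $a$ and $b$ both depend on the completion. Nevertheless $a+b$ is solved as a win: move to $a+a$ and copy from then on. We will see that $a+b+c$ is solved as a loss. On the other hand, $a+t$ is winning in every completion, since $g(a)\leq 1$ and $g(t)=2$, but it will turn out not to be solved.

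\subsection{Earlier work}

Our starting point is the theorem of \cite{lv}. The search algorithms of that article have been followed by those of Beling and Rogalski \cite{br} and of \v{C}\'{\i}\v{z}ek, Balko and Schmid \cite{cbs}, which also work with ordinary nimbers. The closest theory of values is that of Smith \cite{smith} for games with cycles, extended by Martin \cite{martin} to locally finite graphs. There, a position without a nimber gets a label $\infty(\mathcal{A})$, and the sum of two such positions is always a draw. The unknowns of a sketch behave differently, because they can cancel.

Copying strategies for expressions whose atoms are unspecified games are a classical subject in logic, see Blass \cite{blass}, Abramsky and Jagadeesan \cite{aj} and Japaridze \cite{jap}. Bodwin and Grossman \cite{bg} proved that finding a winning move is PSPACE-hard in two classes of games whose winner is known by strategy stealing. Theorem \ref{dich} is in the same spirit, but concerns whole strategies and classifies all sketches.

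The construction below borrows two tools. Our vectors are played like positions of a coin-turning game \cite{ww}, and definition \ref{fit} has the form of the simplification rule that Grundy and Smith \cite{gs} gave for mis\`ere play. The decomposition into primes is reminiscent of that of Milner and Moller \cite{mm} for finite processes.

\section{Symbolic nimber}

\subsection{Primes and vectors}

We will go through the nodes in order and declare some of them \emph{prime}. A \emph{vector} is a set of primes. Vectors are added by symmetric difference, denoted $\oplus$. The empty vector is denoted $0$, and a prime $e$ is identified with the vector containing only $e$.

Each prime $e$ will carry a set $O(e)$ of vectors made of primes earlier than $e$. The \emph{options} of a vector $v$ are
\[
\Opt(v)=\{\,v\oplus e\oplus z \;:\; e\in v,\ z\in O(e)\,\},
\]
and we say that $v\oplus e\oplus z$ is obtained by \emph{moving in $e$}. Such a move removes $e$ and leaves the later primes unchanged. We also put
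\[
\W=\{\,e\oplus z \;:\; e \text{ prime},\ z\in O(e)\,\}.
\]
The latest prime of $e\oplus z$ is $e$, so $0\notin\W$. If $u\oplus v=e\oplus z$, then $e$ belongs to exactly one of $u$ and $v$. Hence
\begin{equation}
\label{adj}
u\oplus v\in\W \iff u\in\Opt(v) \text{ or } v\in\Opt(u).
\end{equation}
In particular, $v\in\W$ if and only if $0\in\Opt(v)$.

\subsection{The rule that replaces the Mex}

\begin{defi}
\label{fit}
A vector $v$ \emph{fits} a set $A$ of vectors if:
\begin{itemize}
\item $v$ contains no open node;
\item $\Opt(v)\subseteq A$;
\item $v\in\Opt(u)$ for every $u\in A\setminus\Opt(v)$.
\end{itemize}
\end{defi}

\begin{defi}
\label{rule}
The \emph{symbolic nimber} $\sigma$ is defined on the nodes in order, and extended to sums by $\sigma(p_1+\dots+p_k)=\sigma(p_1)\oplus\dots\oplus\sigma(p_k)$. For a node $p$, let $A(p)=\{\sigma(T):T\in K(p)\}$.
\begin{itemize}
\item If $p$ is closed and some vector of earlier primes fits $A(p)$, then $\sigma(p)$ is such a vector.
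\item Otherwise $p$ is declared prime, with $O(p)=A(p)$ and $\sigma(p)=p$.
\end{itemize}
\end{defi}

We will see shortly that at most one vector can fit, so no choice is involved. Two facts are immediate. First, every open node $x$ is prime and belongs to the symbolic nimber of no other node. Thus $x\in\sigma(S)$ exactly when $x$ occurs an odd number of times in $S$. Second, a closed prime $e$ has $O(e)\neq\varnothing$, because $0$ fits the empty set.

In figure \ref{example}, the primes are $x,s,t,a$, and $\W=\{s,\ t,\ t\oplus s,\ a\oplus x\}$. The vector $a\oplus s$ fits $A(b)$, since its options are exactly $x\oplus s$ and $a$. The vector $s$ fits $A(c)=\{0,\ x\oplus a\oplus s\}$, since its only option is $0$ and the move in $a$ leads from $x\oplus a\oplus s$ to $s$.

\subsection{Two properties}

The first property relates the moves of a sum to those of its vector.

\begin{prop}
\label{moves}
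Let $S$ be a sum.
\begin{itemize}
\item[(a)] Every element of $\Opt(\sigma(S))$ is equal to $\sigma(S')$ for some $S'\in K(S)$.
\item[(b)] For every $S'\in K(S)$, we have $\sigma(S)\oplus\sigma(S')\in\W$.
\end{itemize}
\end{prop}

\begin{proof}
For a single node, both statements follow from definition \ref{rule} and \eqref{adj}. Now let $S$ be arbitrary.

For (a), let $e\in\sigma(S)$ and $z\in O(e)$. Some summand $p$ has $e\in\sigma(p)$, so some $T\in K(p)$ has $\sigma(T)=\sigma(p)\oplus e\oplus z$. Replacing $p$ by $T$ gives a sum of symbolic nimber $\sigma(S)\oplus e\oplus z$.

For (b), if $S'$ is obtained by replacing $p$ by $T$, then $\sigma(S)\oplus\sigma(S')=\sigma(p)\oplus\sigma(T)$.
\end{proof}

The second property says that a prime is created only when it is independent of the earlier ones.

\begin{prop}
\label{key}
Every non-zero vector that contains no open node has an option outside $\W$.
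\end{prop}

\begin{proof}
Let $v$ be such a vector and suppose that $\Opt(v)\subseteq\W$. Let $e$ be the latest prime of $v$, and write $v=e\oplus w$. Then $w$ consists of closed primes earlier than $e$.
\begin{itemize}
\item Let $w'\in\Opt(w)$. Then $e\oplus w'$ is an option of $v$, so it lies in $\W$. Its latest prime is $e$, so $w'\in O(e)$.
\item Let $u\in O(e)$. Then $u\oplus w$ is an option of $v$, so it lies in $\W$. By \eqref{adj}, $u\in\Opt(w)$ or $w\in\Opt(u)$.
\end{itemize}
Hence $w$ fits $O(e)=A(e)$. Since $e$ is closed, it would not have been declared prime.
\end{proof}

Uniqueness in definition \ref{rule} follows. Suppose that $v$ and $w$ both fit $A$. Up to exchanging $v$ and $w$, an option of $v\oplus w$ has the form $v'\oplus w$ with $v'\in\Opt(v)\subseteq A$. It lies in $\W$ because $w$ fits $A$. Proposition \ref{key} then gives $v\oplus w=0$.

\section{Symbolic nimbers decide what is solved}

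\subsection{Generic completions}
\label{generic}

To show that a sum is not solved, we give the unknowns large independent nimbers. Choose $r\geq1$ such that every closed node has fewer than $2^r$ options, and let $x_0,\dots,x_{\ell-1}$ be the open nodes in order. A completion is \emph{generic} if, for each $i$, the set of nimbers of the extra options of $x_i$ is $\{0,1,\dots,2^{r+i}-1\}$.

Closed nodes have nimbers below $2^r$ in any completion. In a generic one, $g(x_i)=2^{r+i}$. Indeed, by induction all nodes earlier than $x_i$ have nimbers below $2^{r+i}$, and hence so do the known options of $x_i$. Each sum therefore has the same nimber in all generic completions. Moreover, if $x_i\in\sigma(S)$, then the binary digit of weight $2^{r+i}$ of $g(S)$ is $1$, and $S$ is winning.

\begin{prop}
\label{force}
Alice and Bob play a sum $S$. Assume that Alice moves second and $\sigma(S)\neq0$, or that she moves first and $\sigma(S)\notin\W$. Then Bob has a way of choosing known moves, depending only on the sketch, against which every winning strategy of Alice in a generic completion plays an extra move.
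\end{prop}

\begin{proof}
Suppose that Alice follows a winning strategy. As long as she plays known moves, Bob keeps the following true: Alice moves from sums whose symbolic nimber is outside $\W$, and Bob moves from sums whose symbolic nimber is non-zero.
\begin{itemize}
\item If Alice plays a known move from $T$ to $T'$ and $\sigma(T)\notin\W$, then $\sigma(T')\neq0$ by proposition \ref{moves}(b).
\item Suppose that Bob is to move from $T$ and $\sigma(T)\neq0$. Since Alice's strategy is winning, $T$ is losing, so $\sigma(T)$ contains no open node. By propositions \ref{key} and \ref{moves}(a), Bob has a known move to a sum $T'$ with $\sigma(T')\notin\W$, and he plays it.
\end{itemize}
So Bob always has a move as long as Alice plays known moves. The game is finite and Alice wins it, so she must play an extra move.
\end{proof}

\subsection{The main theorem}

\begin{theo}[Sprague--Grundy theorem with unknowns]
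\label{main}
Let $S$ be a sum of nodes of a sketch.
\begin{itemize}
\item $S$ is solved as a loss $\Leftrightarrow$ $\sigma(S)=0$.
\item $S$ is solved as a win $\Leftrightarrow$ $\sigma(S)\in\W$.
\end{itemize}
In both cases a single strategy wins in all completions, and each of its extra moves copies the move just played by the opponent.
\end{theo}

\begin{proof}
The conditions are necessary by proposition \ref{force}. We prove that they are sufficient. If $\sigma(S)\in\W$, then $0\in\Opt(\sigma(S))$, and proposition \ref{moves}(a) gives a known move to a sum of symbolic nimber $0$. So we may assume that $\sigma(S)=0$ and that the opponent starts.

The winner always returns to a position $T+H+H$, where $T$ is a sum of nodes with $\sigma(T)=0$ and the game $H$ comes from extra moves. Initially $H$ is empty. The opponent has three kinds of moves.
\begin{itemize}
\item Case 1: a known move from $T$ to $T'$. Then $\sigma(T')\in\W$ by proposition \ref{moves}(b), and as above a known move restores the symbolic nimber $0$.
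\item Case 2: a move from an open summand $x$ of $T$ to an extra option $E$. Since $\sigma(T)=0$, the node $x$ occurs an even number of times in $T$, and the winner moves another occurrence to $E$. This removes $x+x$ from $T$, which preserves $\sigma(T)$, and replaces $H$ by $H+E$.
\item Case 3: a move in one copy of $H$. The winner repeats it in the other copy.
\end{itemize}
There is always a reply, so the opponent is the first to run out of moves.
\end{proof}

In figure \ref{example}, we have $\sigma(a+b+c)=0$ and $\sigma(a+b)=s\in\W$. The vector $\sigma(a+t)=a\oplus t$ is neither $0$ nor in $\W$, so $a+t$ is not solved.

Write $S\approx T$ when $S+T$ is solved as a loss. By theorem \ref{main}, this means $\sigma(S)=\sigma(T)$. So $\approx$ is an equivalence relation compatible with sums, which was not evident from definition \ref{solved}. Consequently, deleting pairs of equal components, or replacing a part of a sum by an equivalent one, cannot turn an unsolved sum into a solved one. Also, $S$ is equivalent to the sum of the primes of $\sigma(S)$, so in every completion
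\begin{equation}
\label{eval}
g(S)=\bigoplus_{e\in\sigma(S)}g(e).
\end{equation}

\subsection{The primes are canonical}

The relation $\approx$ does not involve the order of the nodes. Its classes form a vector space over $\mathbb{F}_2$, and the classes of the primes are a basis.

\begin{prop}
This basis does not depend on the order in which the nodes are listed.
\end{prop}

\begin{proof}
Identify the classes with vectors. By proposition \ref{moves}(a), $\Opt(v)$ is contained in $\{\sigma(S'):S'\in K(S)\}$ for every sum $S$ of class $v$. Equality holds when $S$ is the sum of the primes of $v$. So $\Opt(v)$ is the intersection of these sets, and is independent of the order.

The open primes are the open nodes, and the closed primes span the same space as the closed nodes. It is therefore enough to show that a vector $v$ of this space is a prime exactly when it lies outside the span of the vectors reached from $v$ in one or more moves.

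This is clear for $v=0$. It is also clear when $v$ is a prime, since the vectors reached then contain only earlier primes. Otherwise, let $e,f\in v$ with $f$ earlier than $e$, and take $z\in O(e)$ and $y\in O(f)$. The three vectors
\[
v\oplus e\oplus z,\qquad v\oplus f\oplus y,\qquad v\oplus f\oplus y\oplus e\oplus z
\]
are all reached from $v$, the last one by moving in $f$ and then in $e$. Their sum is $v$.
\end{proof}

\subsection{Ordinary nimbers}

We define the set $U(v)$ of \emph{unknowns} of a vector recursively. For a prime $e$, the set $U(e)$ is the union of the sets $U(z)$ for $z\in O(e)$, together with $e$ itself if $e$ is open. For a vector $v$, it is the union of the sets $U(e)$ for $e\in v$. A vector is \emph{pure} if it has no unknown.

Let $e_0,e_1,\dots$ be the pure primes in order. We identify a pure vector $v$ with the integer $\sum_{e_j\in v}2^j$.

\begin{prop}
\label{pure}
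We have $O(e_j)=\{0,1,\dots,2^j-1\}$ for every $j$. If $\sigma(S)$ is the pure vector $m$, then $g(S)=m$ in every completion.
\end{prop}

\begin{proof}
Assume the first statement for $e_0,\dots,e_{j-1}$. A move in a pure vector $m<2^j$ turns a binary digit $1$ into $0$ and changes the lower digits arbitrarily. So $\Opt(m)=\{0,\dots,m-1\}$. The set $O(e_j)$ consists of pure vectors below $2^j$. If it missed one of them, the least missing one would fit it, and $e_j$ would not be prime.

By \eqref{eval} and induction, the options of $e_j$ have nimbers $0,\dots,2^j-1$, so $g(e_j)=2^j$. The second statement now follows from \eqref{eval}.
\end{proof}

Without open nodes, symbolic nimbers are thus ordinary nimbers, the primes are powers of two, and definition \ref{rule} is the Mex rule.

\subsection{What remains inevitable}

For a sum $S$, let $R(S)$ be the set of open nodes that occur in $S$ or in a sum reached from $S$ by known moves.

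\begin{prop}
\label{reach}
For every sum $S$, we have $U(\sigma(S))\subseteq R(S)$.
\end{prop}

\begin{proof}
Since $U(v\oplus w)\subseteq U(v)\cup U(w)$, it suffices to treat a single node $p$. By induction, $U(u)\subseteq R(p)$ for all $u\in A(p)$, and this settles the case where $p$ is prime.

Otherwise $v=\sigma(p)$ consists of closed primes, and $U(u)\subseteq R(p)$ for all $u\in\Opt(v)$. If $v$ has at most one prime, the result follows from the definition of $U$. If it has several, let $e$ be the latest one. A move in another prime gives an option containing $e$, so $U(e)\subseteq R(p)$. Now fix $z\in O(e)$, and let $f\neq e$ be a prime of $v$. Either $f$ belongs to the option $v\oplus e\oplus z$, or $f\in z$ and $U(f)\subseteq U(e)$. In both cases $U(f)\subseteq R(p)$.
\end{proof}

The next statement has the form of an interpolation theorem in logic.

\begin{theo}[Inevitability with shared unknowns]
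\label{inev}
Suppose that $S_1+\dots+S_k$ is solved. Then
\[
U(\sigma(S_i))\ \subseteq\ R(S_i)\cap\bigcup_{j\neq i}R(S_j)
\]
holds for every $i$ in the case of a loss, and for every $i$ but at most one in the case of a win. In particular, if the sets $R(S_i)$ are pairwise disjoint, the symbolic nimbers of these components are ordinary nimbers.
\end{theo}

\begin{proof}
For a loss, $\sigma(S_i)=\sigma(\sum_{j\neq i}S_j)$ by theorem \ref{main}, and we apply proposition \ref{reach} to both sides. For a win, a known move from some $S_h$ to $S_h'$ produces a sum solved as a loss. Since $R(S_h')\subseteq R(S_h)$, the first case gives the inclusion for all $i\neq h$.
\end{proof}

To recover the theorem of Lemoine and Viennot, take a solution tree for $P_1+P_2$. It lists all options of its losing positions, and one losing option of each winning position. Make a node for each position occurring as a first component, and a separate node for each position occurring as a second component. The known options are given by the moves used in the tree, and a node is closed if all its options are known.

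Both components of a losing position of the tree are closed, so the tree is a winning strategy in every completion and $P_1+P_2$ is solved. The two components share no node. Hence one of them has a pure symbolic nimber, which is its nimber by proposition \ref{pure}. The outcome of the sum tells whether the other nimber is the same.

\section{Computation algorithms}

\subsection{Computation of the symbolic nimbers}

Definition \ref{rule} asks for a vector among exponentially many, but only a few candidates need to be tested. A \emph{final segment} of a vector $u$ is the set of its $j$ latest primes, for some $0\leq j\leq|u|$.

We keep the closed primes $f$ in a dictionary with key $O(f)$. Two closed primes cannot have the same key, since the earlier one would fit it.

\begin{algo}[Search for the vector that fits]
\label{search}
~\\To find the vector that fits a set $A$:
\begin{itemize}
\item If $A$ is empty, return $0$.
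\item For each $u\in A$, test each vector of $\Opt(u)$.
\item For each $u\in A$ and each final segment $w$ of $u$, look for a closed prime $f$ with $O(f)=\{u'\oplus w: u'\in A,\ w\subseteq u'\}$. If there is one, test $w\oplus f$.
\item If a tested vector fits $A$, return it. Otherwise report that no vector fits.
\end{itemize}
\end{algo}

\begin{theo}
\label{time}
Consider a sketch with $n\geq2$ nodes, in which each node has at most $d$ known options and each known option has at most $d$ summands, where $d\geq2$. All its symbolic nimbers can be computed with $d^{O(1)}\,n\log n$ operations on node indices.
\end{theo}

\begin{proof}
We first show that algorithm \ref{search} is correct. Suppose that $v$ fits $A\neq\varnothing$.
\begin{itemize}
\item Case 1: $A\neq\Opt(v)$. Then $v\in\Opt(u)$ for some $u\in A$, so $v$ is tested.
\item Case 2: $A=\Opt(v)$. Then $v\neq0$. Let $f$ be its earliest prime and $w=v\oplus f$. A move in a prime of $w$ removes that prime. A move in $f$ gives $w\oplus z$ with $z\in O(f)$, and $w$ is a final segment of this vector. Since $O(f)\neq\varnothing$, the algorithm considers $w$, and the key that it forms is $O(f)$. So $v$ is tested.
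\end{itemize}

We now bound the sizes. Moves in different primes of a vector give different options, and every closed prime has a move. So a vector that fits $A(p)$ has at most $|A(p)|\leq d$ primes. Hence every element of a set $A(p)$ or $O(e)$ has at most $d^2$ primes.

For each node there are thus $d^{O(1)}$ candidates, each of size $d^{O(1)}$, and each is tested directly from definition \ref{fit} in $d^{O(1)}$ operations. With a balanced search tree, an access to the dictionary costs $d^{O(1)}\log n$ operations.
\end{proof}

Given a sum with any number of components, we can therefore decide in polynomial time whether it is solved. If it is, we can also find each move of the strategy of theorem \ref{main} in polynomial time.

\subsection{Sums that are not solved are hard to play}

Definition \ref{solved} forbids the winner to enter the unknown part first. One might hope that a player who is allowed to read the completion, and to move anywhere, could win some other sums efficiently. We show that this is impossible unless $\mathrm{P}=\mathrm{PSPACE}$.

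In \emph{Geography}, the players move a token along the arcs of a directed graph, and no vertex may be visited twice. Deciding the outcome is PSPACE-complete \cite{ls}. Fix a sketch and a sum $S$. A \emph{perfect player} for $S$ is a procedure that receives a completion whose extra options are Geography positions, together with the moves played so far. It returns the next move of the side that wins $S$ in this completion, and its answers must form a winning strategy.

\begin{theo}[Dichotomy]
\label{dich}
Fix a sketch and a sum $S$.
\begin{itemize}
\item If $\sigma(S)\in\W\cup\{0\}$, there is a perfect player for $S$ running in polynomial time.
\item Otherwise, the outcome of any Geography position can be decided in polynomial time with a bounded number of calls to any perfect player for $S$.
\end{itemize}
\end{theo}

\begin{proof}
The first statement follows from theorem \ref{main}. For the second, note that Nim-heaps are Geography positions, played on transitive tournaments. If $\Delta_1,\dots,\Delta_k$ are Geography positions, so is $\{\Delta_1,\dots,\Delta_k\}$: take disjoint copies and add a new starting vertex. Put $E_0(\Delta)=\{\Delta\}$ and, for $h\geq1$,
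\[
E_h(\Delta)=\bigl\{\,*0,\dots,*(2h-1),\ \{\Delta,*1,\dots,*(2h-1)\}\,\bigr\}.
\]
The last option has nimber $2h$ if $\Delta$ is losing, and $0$ otherwise. So for all $h\geq0$, the nimber of $E_h(\Delta)$ is $2h+1$ if $\Delta$ is losing and $2h$ if $\Delta$ is winning.

Let $\Gamma$ be a Geography position. With the notation of paragraph \ref{generic}, give $x_i$ the extra options $E_h(\Gamma)$ and $E_h(\{\Gamma\})$ for $0\leq h<2^{r+i-1}$. Since $\Gamma$ and $\{\Gamma\}$ have opposite outcomes, this completion is generic. Its size is linear in that of $\Gamma$, because the sketch is fixed. The nimbers of the nodes do not depend on $\Gamma$, so neither does the side that wins $S$.

Let the perfect player take this side, and play against it as Bob does in proposition \ref{force}. This proposition applies to either side, since $\sigma(S)\notin\W\cup\{0\}$. After a bounded number of known moves, the perfect player moves from a sum $T+x_i$ to $T+E$, where $E$ is an extra option. The position $T+E$ is losing, so $g(E)=g(T)$, and $g(T)$ is known from the sketch alone. We know which of the positions $E_h(\Gamma)$ or $E_h(\{\Gamma\})$ was chosen as $E$, so the parity of $g(E)$ gives the outcome of $\Gamma$.
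\end{proof}

\subsection{Outcomes without strategies}

The sum $a+t$ of figure \ref{example} shows that a sketch can determine an outcome without solving the sum. Outcomes of this kind have no polynomial criterion unless $\mathrm{P}=\mathrm{NP}$. The hardness below is essentially the remark of \cite{bg} that every tautology yields a strategy-stealing argument.

\begin{prop}
Given a sketch and a sum $S$, deciding whether $S$ is losing in every completion is coNP-complete.
\end{prop}

\begin{proof}
Take a circuit of NAND gates. Make each input an open node with no known option, and each gate a closed node whose options are its inputs. Reading ``winning'' as ``true'', the output is losing in every completion exactly when the circuit is unsatisfiable.

For membership, assign an integer to each open node, and extend the assignment by Mex at closed nodes and by $\oplus$ on sums. It gives the nimbers of some completion if and only if each open node has a number different from those of its known options. Indeed, a node numbered $m$ can then be given the extra options $*0,\dots,*(m-1)$.

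It remains to shorten these integers. Take $r$ and $\ell$ as in paragraph \ref{generic}, with $r$ minimal. Under $\oplus$, the integers below $2^r$ and the numbers of the open nodes span a space of dimension at most $r+\ell$. Map it linearly and injectively into the integers below $2^{r+\ell}$, fixing those below $2^r$. This preserves the Mex at closed nodes, the conditions at open nodes, and whether the number of $S$ is zero. So if $S$ is winning in some completion, there is a certificate with $r+\ell$ bits per open node.
\end{proof}

\section{Applications}

\subsection{A sum whose solution trees are large}

Symbolic nimbers can be exponentially more economical than a solution tree in which equal components are cancelled. For each pair $ij$ of distinct elements of $\{1,\dots,m\}$, take an open node $x_{ij}=x_{ji}$ with no known option, and a closed node $a_{ij}=a_{ji}$ whose only option is $x_{ij}$. Then add closed nodes $c_1,\dots,c_m$ with
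\[
K(c_i)=\Bigl\{\,x_{ij}+\sum_{k\neq i,j}a_{ik}\ :\ j\neq i\,\Bigr\}.
\]
This sketch has $m^2$ nodes. The $a_{ij}$ are prime, and $\sigma(c_i)=\bigoplus_{j\neq i}a_{ij}$. Every $a_{ij}$ appears twice, so $c_1+\dots+c_m$ is solved as a loss.

For $I\subseteq\{1,\dots,m\}$ of even size, let
\[
S_I=\sum_{i\notin I}c_i+\sum_{i\in I,\ j\notin I}a_{ij}.
\]
Suppose that the opponent moves from $S_I$ in $c_i$ and uncovers $x_{ij}$, with $j\notin I$. The only known reply that restores the symbolic nimber $0$ is to uncover $x_{ij}$ in $c_j$. After cancelling pairs, the position is $S_{I\cup\{i,j\}}$.

A solution tree that uses known moves and cancels pairs therefore contains all the $2^{m-1}$ distinct sums $S_I$. These sums cannot be shortened by replacing a part with an ordinary nimber, since no non-empty proper part of $S_I$ has a pure symbolic nimber.

\subsection{A game where one must follow suit}

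Place tokens on a finite acyclic directed graph whose arcs are coloured. Several tokens may share a vertex. In each round, the first player slides a token along an arc, and the second player must then slide a token, possibly the same one, along an arc \emph{of the same colour}. A player who cannot move loses. With one colour this is an ordinary sum of impartial games. With several colours, a move in one component restricts the reply in all the others.

Make a sketch with an open node $x_\gamma$, without known options, for each colour $\gamma$. Make each vertex $p$ a closed node, with a known option $q+x_\gamma$ for each arc of colour $\gamma$ from $p$ to $q$.

\begin{prop}
With tokens on $p_1,\dots,p_k$, the second player wins if and only if $\sigma(p_1)\oplus\dots\oplus\sigma(p_k)=0$. The game is thus solvable in polynomial time, for any number of tokens and colours.
\end{prop}

\begin{proof}
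Let $T=p_1+\dots+p_k$. Suppose that $\sigma(T)=0$ and that the first player moves to $T'+x_\gamma$. By proposition \ref{moves}, some known move leads to a sum $T''+x_\gamma+x_\delta$ of symbolic nimber $0$. Then $\delta=\gamma$, so the reply is legal, and $\sigma(T'')=0$. The second player can therefore always reply.

Suppose that $\sigma(T)\neq0$. This vector contains no open node. By propositions \ref{key} and \ref{moves}(a), the first player can move to a sum $T'+x_\gamma$ whose symbolic nimber is outside $\W$. By proposition \ref{moves}(b), every legal reply $T''+x_\gamma+x_\gamma$ has $\sigma(T'')\neq0$. The first player can therefore always move.
\end{proof}

\section*{Conclusion}

The mirror strategy makes ordinary nimbers avoidable, but the components of a sum can still be evaluated separately. Their values are vectors with a canonical basis, they are computed by a local rule, and they identify exactly the sums that a partly developed graph solves. In a solved sum, only shared unknowns can prevent two components from having ordinary nimbers.

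We have not measured how often shared unknowns would shorten an actual computation for Sprouts or Cram. The results also take the sketch as given, and leave open how a search should choose the next node to develop in order to benefit from these cancellations.

\end{document}
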